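# A Sharp Smoothness Threshold for Ascent by the Hybrid Learning Automata Algorithm of Rajaraman and Sastry

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rajaraman and Sastry proposed a hybrid team of learning automata for maximizing a noisy function of discrete variables and $M$ continuous variables. They asserted that, in the limit of small steps, it converges in games with a common payoff. We show that the algorithm as stated can cycle, and we determine how many derivatives of the payoff guarantee approximate ascent. Payoffs have compact support and values in $[0,1]$. The exploration width starts near its floor $\sigma_L$ and is held there by a penalty $K\ge1/\sigma_L$. For a $C^M$ payoff, the largest loss along a solution of the limiting differential equation tends to zero with $\sigma_L$, however many discrete variables there are. For each $M\ge2$ we construct one $C^{M-1}$ payoff, with one binary variable, such that for every small $\sigma_L$ an open set of initial states oscillates forever between payoffs near 0 and near 1. The same threshold holds for Kiefer–Wolfowitz search with a fixed difference width.**

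***Index Terms*—Learning automata, nonconvergence, ODE analysis of learning algorithms, Sard's theorem, stochastic optimization.**

## I. Introduction

A method that optimizes a function from noisy values must explore around its current estimate, and so it responds to a smoothed version of the function. When several decision makers share the task, they may smooth it differently. Each then improves a slightly different objective. It is natural to expect that this does little harm when the exploration is narrow. In this paper we find exactly how many derivatives the function must have for that expectation to be justified.

Teams of finite action set learning automata (FALA) were analyzed in [2], and continuous action set learning automata (CALA) in [3]. Rajaraman and Sastry [1] combined the two. In their algorithm the CALA's draw Gaussian actions of standard deviation at least $\sigma_L$. The team receives one reinforcement at the sampled point and another at the mean, and the FALA's learn from the second. Theorem 4.1 of [1] asserts convergence to a maximal point for a continuously differentiable common payoff, under mild further assumptions. Its proof uses an ordinary differential equation (ODE) in which the expectations of the two reinforcements have been identified.

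We analyze the ODE that the algorithm actually follows. Let $M$ be the number of CALA's. Assume that the payoff has compact support and that the standard deviations are held near $\sigma_L$, as in Definition 2.1. We prove the following.

1. With $M$ continuous derivatives, the team loses at most $o(1)$ of its payoff as $\sigma_L\to0$, uniformly over all time. The discrete part of the team does not affect the number of derivatives required (Theorem 3.2).
2. With $M-1\ge1$ continuous derivatives, the team can lose and regain almost the whole range of payoffs infinitely often. A single payoff function does this for all small $\sigma_L$ (Theorem 4.1).
3. For each small $\sigma_L$, such cycling also occurs for a $C^\infty$ payoff satisfying all the assumptions of [1], with its first $M-1$ derivatives bounded independently of $\sigma_L$ (Corollary 4.1).

Sard's theorem is a familiar sufficient condition in stochastic approximation [4]. Tadić and Doucet [5] used Yomdin's quantitative version [6] to bound the effect of biased gradients. Those arguments require at least as many derivatives as the dimension of the whole state, which here would include all the action probabilities. Barbet, Dambrine and Daniilidis [7] showed that one probability vector entering linearly requires no extra derivatives in Sard's theorem. Our Lemma 3.1 is a quantitative version for any number of probability vectors, proved by Yomdin's method.

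Our main contribution is the matching example. It starts from Whitney's function that is nonconstant on an arc of critical points [8]. Such arcs are known to permit recurrence of a gradient flow under suitably chosen small errors [9]. Nonconvergent examples are also known for the subgradient method on nonsmooth functions [10], [11]. Here the errors cannot be chosen freely: they are the algorithm's own smoothing errors, and one differentiable function must produce them at every small scale. We arrange this with a mechanism resembling the feedback ratchets of statistical physics [12].

Section II states the problem. Section III derives the ODE and proves the positive result. Section IV constructs the example, and Section V applies the construction to finite difference search. Section VI concludes.

## II. Problem Formulation

The team has $N$ FALA's with finite action sets and $M\ge1$ CALA's. The reinforcement for an action tuple $(\mathbf a,x)$ lies in $[0,1]$. Its conditional mean, given the past and the current random choices, is $F(\mathbf a,x)$. We write $F\in C^k$ if every $F(\mathbf a,\cdot)$ has $k$ continuous derivatives. Throughout, $F\in C^1$ and $F$ has compact support. This covers Assumptions A1)–A3) and A5) of [1].

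The remaining assumption, A4), is that each $F(\mathbf a,\cdot)$ has finitely many maxima. Since $F$ vanishes outside a compact set, we count only local maxima of positive value. We return to A4) in Corollary 4.1.

The state consists of probability vectors $P=(\mathbf p_1,\dots,\mathbf p_N)$ and vectors $\mu,\sigma\in\mathbb R^M$. Put $\phi_j=\max(\sigma_j,\sigma_L)$ and $\Phi=\operatorname{diag}(\phi_j)$. The symbol $\xi$ always denotes a standard Gaussian vector in $\mathbb R^M$.

At each instant the team draws $\mathbf a$ from $P$ and independently draws $\xi$. It receives $r$ for the tuple $(\mathbf a,\mu+\Phi\xi)$ and $r'$ for the tuple $(\mathbf a,\mu)$. With step size $\lambda$, the updates (2.7) and (2.8) of [1] are

$$
\begin{aligned}
\mathbf p_i&\leftarrow \mathbf p_i+\lambda r'(\mathbf e_{a_i}-\mathbf p_i),\\
\mu_j&\leftarrow\mu_j+\lambda(r-r')\xi_j/\phi_j,\\
\sigma_j&\leftarrow\sigma_j+\lambda(r-r')(\xi_j^2-1)/\phi_j-\lambda K(\sigma_j-\sigma_L).
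\end{aligned}\tag{2.1}
$$

Define

$$
H(P,x)=\sum_{\mathbf a}F(\mathbf a,x)\prod_i p_{ia_i}.
$$

Let $H_{iq}(P,x)$ be the same expectation with the $i$th action fixed at $q$, and put

$$
V(P,x)=\sum_{i,q}p_{iq}\,[H_{iq}(P,x)-H(P,x)]^2 .
$$

Gradients of $F$ and $H$ are taken in $x$, and $\|\nabla F\|$ is the supremum of $|\nabla F|$. Along a trajectory we write $H(t)=H(P(t),\mu(t))$.

*Definition 2.1:* A solution of the limiting ODE (3.2)–(3.4) below is *admissible* if $K\ge1/\sigma_L$ and $\sigma_j(0)\le2\sigma_L$ for all $j$. The *loss* of the team is

$$
\mathcal L_F(\sigma_L)=\sup\,[H(t)-H(t')],
$$

where the supremum is over admissible solutions and times $0\le t\le t'$.

*Remark 2.1:* A large $K$ is also prescribed in [1, Theorem 3.2], to keep $\sigma_j$ near $\sigma_L$. We shall see that $\phi_j=O(\sigma_L)$ on admissible solutions. Hence the mean of $r$ differs from $H(t)$ by $O(\sigma_L)$, and the threshold is the same whichever reinforcement is used to measure the loss.

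## III. Analysis of the Algorithm

We first identify the ODE. We then show that the payoff can decrease only at nearly stationary states. Finally we bound the measure of the set of payoff values of such states.

*Theorem 3.1:* Fix $F$, $\sigma_L$, $K$ and the initial state, and let each step take time $\lambda$. As $\lambda\to0$, the process (2.1) converges in probability, uniformly on bounded time intervals, to the solution of

$$
\dot p_{iq}=p_{iq}[H_{iq}(P,\mu)-H(P,\mu)],\tag{3.2}
$$

$$
\dot\mu_j=\phi_j^{-1}E[\xi_jH(P,\mu+\Phi\xi)]=E[\partial_jH(P,\mu+\Phi\xi)],\tag{3.3}
$$

$$
\begin{aligned}
\dot\sigma_j+K(\sigma_j-\sigma_L)&=\phi_j^{-1}E[(\xi_j^2-1)H(P,\mu+\Phi\xi)]\\
&=E[\xi_j\,\partial_jH(P,\mu+\Phi\xi)].
\end{aligned}\tag{3.4}
$$

*Proof:* Given the state, $\mathbf a$ and $\xi$, the mean of $r'$ is $F(\mathbf a,\mu)$. This gives the drift (3.2). Since $E\xi_j=E(\xi_j^2-1)=0$, the reinforcement $r'$ contributes nothing to the other two drifts. Their second forms follow by Gaussian integration by parts.

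The drift is Lipschitz because $\phi_j\ge\sigma_L$, and each increment has conditional variance $O(\lambda^2)$. Doob's inequality and Gronwall's lemma give the convergence. ■

*Remark 3.1:* Equation (3.21) of [1] has the Gaussian averages of $H_{iq}$ and $H$ where (3.2) has their values at $\mu$. Those averages are conditional means of $r$, whereas the update uses $r'$. In the stated algorithm the FALA's respond to $F$, and the CALA's respond to its Gaussian average.

### A. Analysis of the ODE

We use the following fact from [13, Ch. 4]. Let $S$ be a subset of a fixed ball, defined by polynomial equations and inequalities. There is a constant $C$, depending only on the ball and on the number and degrees of the polynomials, such that $S$ has at most $C$ connected components. Moreover, any two points of one component are joined within $S$ by a piecewise $C^1$ curve of length at most $C$.

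*Lemma 3.1:* Let $F\in C^k$, $k\ge1$, and let $\omega$ be a modulus of continuity of its $k$th derivatives. For $\eta\ge0$ and $0<h\le1$, the set

$$
\{H(P,x):\ V(P,x)\le\eta^2,\ |\nabla H(P,x)|\le\eta\}
$$

has Lebesgue measure at most

$$
C h^{-M}\,[\eta+h^k\omega(h)].\tag{3.5}
$$

Here $C$ depends only on $k$, $M$, the action sets and the diameter of the support.

*Proof:* Cover the support by $O(h^{-M})$ cubes $x_0+h[0,1]^M$. Points outside these cubes contribute only the value zero.

Fix one cube. Substitute $x=x_0+hy$ and $p_{iq}=u_{iq}^2$, so that each $u_i$ lies on a unit sphere. Write $\operatorname{grad}$ for the gradient on the product of these spheres with $\mathbb R^M$. The $u_{iq}$ component of $\operatorname{grad}H$ is $2u_{iq}(H_{iq}-H)$. At the points under consideration, therefore,

$$
|\operatorname{grad}H|^2=4V+h^2|\nabla H|^2\le5\eta^2 .
$$

Replace each $F(\mathbf a,\cdot)$ by its Taylor polynomial of degree $k$ at $x_0$. This turns $H$ into a polynomial $Q(u,y)$ of degree at most $2N+k$, and

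$$
|H-Q|+|\operatorname{grad}(H-Q)|\le Ch^k\omega(h).
$$

Our points thus lie in $S=\{|\operatorname{grad}Q|^2\le\gamma^2\}$, where $\gamma=3\eta+Ch^k\omega(h)$ and $(u,y)$ ranges over the spheres and the unit cube.

The fact quoted above applies to $S$. Along a curve in $S$, the polynomial $Q$ changes by at most $\gamma$ times the length. Hence $Q(S)$ is covered by $O(1)$ intervals of length $O(\gamma)$. Since $|H-Q|\le\gamma$, the same holds for $H(S)$. Summing over the cubes gives (3.5). ■

*Theorem 3.2:* Let $F\in C^M$, with any number of FALA's and any finite action sets.

1. $\mathcal L_F(\sigma_L)\to0$ as $\sigma_L\to0$. If $F\in C^k$ with $k>M$ and $k\ge3$, then $\mathcal L_F(\sigma_L)=O(\sigma_L^{2(1-M/k)})$.
2. For every $\epsilon>0$ and all sufficiently small $\sigma_L$, every admissible solution satisfies $\limsup_{t\to\infty}(V+|\nabla H|^2)\le\epsilon$.

*Proof:* The right side of (3.4) is at most $\|\nabla F\|$. Since $K\sigma_L\ge1$, we have $\phi_j\le(2+\|\nabla F\|)\sigma_L$ at all times. By (3.3) and the uniform continuity of $\nabla F$,

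$$
|\dot\mu-\nabla H(P,\mu)|\le\eta,
$$

where $\eta\to0$ with $\sigma_L$. If $F\in C^3$, Taylor's formula and $E\xi=0$ give $\eta=O(\sigma_L^2)$. From (3.2),

$$
\dot H=V+\nabla H\cdot\dot\mu\ \ge\ V+|\nabla H|^2-\eta|\nabla H|.\tag{3.6}
$$

1) Suppose $t<t'$ and $H(t')<H(t)$. Each intermediate value is first reached after time $t$ at an instant when $\dot H\le0$. By (3.6), $|\nabla H|\le\eta$ and $V\le\eta^2$ at that instant. So $\mathcal L_F(\sigma_L)$ is at most (3.5).

For $k=M$ this bound is $C[\eta h^{-M}+\omega(h)]$. We make it small by choosing first $h$ and then $\sigma_L$. For $k>M$ take $h=\eta^{1/k}$.

2) The function $W=V+|\nabla H|^2$ is uniformly continuous, and the speed of $(P,\mu)$ is bounded independently of $\sigma_L$. So there is $T>0$, independent of $\sigma_L$, such that $W(t)>\epsilon$ implies $W\ge\epsilon/2$ on $[t,t+T]$. For small $\eta$, (3.6) then gives $H(t+T)-H(t)\ge\epsilon T/4$.

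On the other hand, $\limsup H-\liminf H\le\mathcal L_F(\sigma_L)<\epsilon T/4$ for small $\sigma_L$. Hence such times $t$ cannot be arbitrarily large. ■

*Remark 3.2:* The convergence in part 1 is uniform over payoffs with the same action sets, a common bounded support, common bounds on the first $M$ derivatives, and a common modulus of continuity for the $M$th.

## IV. A Game with Common Payoff on Which the Team Cycles

We now take a single FALA with actions $+$ and $-$. We write their probabilities as $(1\pm m)/2$ and put $m=\tanh\vartheta$. Equation (3.2) becomes

$$
\dot\vartheta=\tfrac12[F(+,\mu)-F(-,\mu)].\tag{4.7}
$$

*Theorem 4.1:* Let $M\ge2$ and $0<\delta<1/2$. There is a compactly supported payoff $F:\{+,-\}\times\mathbb R^M\to[0,1]$ of class $C^{M-1}$ with the following property. For every sufficiently small $\sigma_L$ there is a nonempty open set of initial states from which, for every $K\ge1/\sigma_L$, the solution is admissible and

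$$
\liminf_{t\to\infty}H(t)<\delta,\qquad\limsup_{t\to\infty}H(t)>1-\delta.\tag{4.8}
$$

For each such $\sigma_L$, the conclusion also holds for all payoffs sufficiently close to $F$ in the supremum norm.

We first build a *conveyor*, a payoff that carries the team around a prescribed loop. We then place conveyors of all small widths alongside Whitney's arc. His function is so flat there that it cannot resist them.

### A. The Conveyor

Write $y=(y_1,y_\perp)\in\mathbb R\times\mathbb R^{M-1}$. For a function $\alpha$ on $[0,\infty)$, put $\bar\alpha(y_\perp)=E\alpha(|y_\perp+\xi_\perp|^2)$. Choose smooth functions $\kappa\ge0$ and $\psi$, vanishing on $[1,\infty)$, with

$$
\kappa(0)=1,\qquad\psi(0)=0,\qquad\bar\psi(0)=1.
$$

Put $\chi=\kappa-\bar\kappa(0)\psi$, so that $\chi(0)=1$ and $\bar\chi(0)=0$. On the axis of the conveyor, only the FALA will sense the profile $\chi$, and only the CALA's will sense $\psi$.

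An *$L$-loop* is obtained from a simple cycle in a translate of the grid $\mathbb Z^M$ as follows. Round each corner, within distance $1/4$, by a fixed smooth planar arc, and then dilate by $L$. Only finitely many local shapes occur. Hence the nearest point projection onto an $L$-loop $\Gamma$ is smooth within distance $cL$ of $\Gamma$, for a fixed $c>0$.

Let $\rho(y)=\operatorname{dist}(y,\Gamma)^2$. Let $s(y)$ be the arclength coordinate of the nearest point, multiplied by a factor $1+O(1/L)$ that makes its period a multiple of $2\pi$. For large $L$ define

$$
U_\pm=B\kappa(\rho)+\psi(\rho)\Big(\pm e^{1/2}\sin s-\frac{e^2}{4}\sin2s\Big)\pm\chi(\rho)\cos s,\tag{4.9}
$$

extended by zero where $\rho\ge1$. For $m\in[-1,1]$ and a positive diagonal matrix $D$, put

$$
G_{m,D}(y)=\sum_\pm\frac{1\pm m}{2}\,E\,U_\pm(y+D\xi).
$$

*Lemma 4.1:* There are constants $B,L$ and $w,\zeta\in(0,1)$, depending only on $M$, with the following property. Let $\Gamma$ be any $L$-loop. Suppose that $\rho(y)\le w^2$, that the diagonal entries of $D$ lie in $[1,1+\zeta]$, and that $|v-\nabla G_{m,D}(y)|\le\zeta$. Then, at $y$,

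1. $\nabla\rho\cdot v<0$ if $\rho=w^2$;
2. $\nabla s\cdot v\ge m\cos s-\frac12\cos2s-\frac1{16}$;
3. $|\frac12(U_+-U_-)-\cos s|\le\frac1{32}$.

The derivatives of $U_\pm$ of order at most $M$ are bounded independently of $\Gamma$.

*Proof:* First let $\Gamma$ be a straight line and $D=I$. Thus $s=s_0+y_1$ and $\rho=|y_\perp|^2$. Gaussian averaging multiplies a sinusoid of frequency $j$ by $e^{-j^2/2}$, so

$$
G_{m,I}=B\bar\kappa+\bar\psi\,(m\sin s-\tfrac14\sin2s)+me^{-1/2}\bar\chi\cos s .
$$

On the axis we therefore have

$$
\partial_1G_{m,I}=m\cos s-\tfrac12\cos2s,\qquad\tfrac12(U_+-U_-)=\cos s.\tag{4.10}
$$

The functions $\bar\kappa,\bar\psi,\bar\chi$ are smooth and radial, so their gradients are $O(|y_\perp|)$. Since $\kappa\ge0$ vanishes on $[1,\infty)$,

$$
\Delta\bar\kappa(0)=E\big[(|\xi_\perp|^2-(M-1))\,\kappa(|\xi_\perp|^2)\big]<0 .
$$

The Hessian of $\bar\kappa$ at zero is thus a negative multiple of the identity. Choose $B$ large and then $w$ small so that, for $\rho\le w^2$ and all $m$ and $s$, we have $\nabla\rho\cdot\nabla G_{m,I}\le-\rho$ and both identities in (4.10) hold within $1/32$. Assertion 3 depends only on the values of $s$ and $\rho$, so it now holds for every loop.

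Next let $\Gamma$ be an $L$-loop. Put the origin at any point of $\Gamma$, with the first axis along the tangent. Apply Taylor's formula to the arclength and squared distance functions of the undilated loop. It shows that

$$
s-s_0-y_1\to0,\qquad\rho-|y_\perp|^2\to0
$$

in $C^M$ on bounded sets as $L\to\infty$, uniformly over loops and origins. This gives the derivative bounds. It also shows that $U_\pm$ approach their straight versions locally uniformly, while remaining uniformly bounded.

The formula

$$
\partial_jE\,U(y+D\xi)=E[\xi_jU(y+D\xi)]/D_{jj}
$$

now shows that $\nabla G_{m,D}$ approaches the straight field uniformly on $|y|\le w$, as $L\to\infty$ and $D\to I$. Assertions 1 and 2 hold for the straight field with margins $w^2$ and $1/32$. They therefore hold for large $L$ and small $\zeta$. ■

*Lemma 4.2:* Let $\tau>0$, and let $s,\vartheta$ be real $C^1$ functions on $[0,\infty)$. Put $m=\tanh\vartheta$. If

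$$
s'\ge m\cos s-\tfrac12\cos2s-\tfrac1{16},\qquad|\vartheta'/\tau-\cos s|\le\tfrac1{16},
$$

then $s\to+\infty$.

*Proof:* With $c=\cos s$, the first inequality reads $s'\ge mc-c^2+7/16$. Hence $s'\ge1/8$ if $|c|\le1/4$, and also if $mc\ge\frac34|c|$.

So each interval on which $|\cos s|\le1/4$ is crossed forward in finite time once it is entered, and is never reentered. If $s$ does not tend to $+\infty$, it eventually stays between two consecutive such intervals. There $c$ has a fixed sign and $|c|\ge1/4$.

The second inequality then makes $m$ tend to the sign of $c$. From some time on $s'\ge1/8$, which contradicts the boundedness of $s$. ■

### B. Loops Alongside an Arc

*Lemma 4.3:* Let $Z\subset\mathbb R^M$, $M\ge2$, be an arc containing distinct points $z_0,z_1$. Fix $L,R>0$. For all small $h$ there is a simple cycle in a translate of the grid $Lh\mathbb Z^M$ whose points satisfy

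$$
|\operatorname{dist}(x,Z)-Rh|\le2\sqrt M\,Lh,
$$

and whose distances from $z_0$ and $z_1$ tend to zero with $h$.

*Proof:* We use two classical topological facts. An arc in $\mathbb R^M$ has a connected, dense complement. Also, $\mathbb R^M$ is unicoherent: two closed connected sets that cover it have connected intersection.

Let $\Omega$ be the unbounded component of $\{x:\operatorname{dist}(x,Z)>Rh\}$. Its complement is connected, since it consists of the connected closed $Rh$-neighborhood of $Z$ together with the other components, each attached to that neighborhood. By unicoherence, $\partial\Omega$ is connected. All its points are at distance $Rh$ from $Z$.

Any fixed point outside $Z$ can be joined to infinity by a path missing $Z$, so it belongs to $\Omega$ for small $h$. The segment from that point to $z_i$ then meets $\partial\Omega$. Since the point can be chosen arbitrarily near $z_i$, we get $\operatorname{dist}(z_i,\partial\Omega)\to0$.

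Take the closed grid cubes of side $2Lh$ that meet $\partial\Omega$. This family is connected under adjacency across faces, because $\partial\Omega$ is connected and the cubes containing any one point are connected in this way.

Divide each cube into $2^M$ equal cubes, and join the centers of small cubes that share a face. Each large cube contributes a 2-connected graph. Adjacent large cubes are joined by $2^{M-1}\ge2$ disjoint edges. The whole graph is therefore 2-connected, so any two vertices lie on a simple cycle. Choose vertices nearest to $z_0$ and $z_1$. The cycle lies in the large cubes, which have diameter $2\sqrt M\,Lh$. ■

### C. Proof of Theorem 4.1

Put $k=M-1$. Whitney [8] constructed an arc $Z\subset\mathbb R^M$ and a function $f\in C^k(\mathbb R^M)$ that is nonconstant on $Z$, although all its derivatives of orders $1,\dots,k$ vanish on $Z$.

Compose $f$ with a smooth function of one variable, and multiply by a cutoff equal to one near $Z$. We may then assume that $f$ has compact support, that $0\le f\le1-\delta/3$, that $f\ge\delta/3$ near $Z$, and that

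$$
f(z_0)=\delta/3,\qquad f(z_1)=1-\delta/3
$$

for some $z_0,z_1\in Z$. By Taylor's formula there is a concave modulus of continuity $\omega$, positive on $(0,\infty)$, such that

$$
|\nabla f(x)|\le d^{k-1}\omega(d),\qquad d=\operatorname{dist}(x,Z).\tag{4.11}
$$

Put $A(h)=h^k\sqrt{\omega(h)}$. This function is increasing. For $c\ge1$, concavity gives $\omega(ch)\le c\,\omega(h)$ and $A(ch)\le c^{k+1}A(h)$.

*Step 1: The payoff.* Take the constants of Lemma 4.1, and set

$$
\Lambda=1+\zeta/2,\qquad h_n=\Lambda^{-n},\qquad b=(2\sqrt M+1)L+2 .
$$

Let $R$ be a large constant, to be fixed in Step 2. Apply Lemma 4.3 with $h=h_n$ and round the corners. This gives a curve $h_n\Gamma_n$, where $\Gamma_n$ is an $L$-loop. Let $U^n_\pm$ be its conveyor (4.9), and define

$$
F(\pm,x)=f(x)+\sum_{n\ge n_0}A(h_n)\,U_\pm^n(x/h_n).\tag{4.12}
$$

The $n$th summand is supported in the shell $|\operatorname{dist}(x,Z)-Rh_n|\le bh_n$. For $l\ne n$, the distance between shells $l$ and $n$ is at least

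$$
R'\max(h_l,h_n),\qquad R'=R(1-1/\Lambda)-2b,\tag{4.13}
$$

and we require $R'\ge1$. The supports are thus disjoint, and they miss $Z$.

The $n$th summand has $C^k$ norm $O(\sqrt{\omega(h_n)})$, which tends to zero. Because the supports are disjoint, the series converges in $C^k$. Hence $F\in C^k$, and $\nabla F=0$ on $Z$. For large $n_0$ we also have $0\le F\le1-\delta/6$.

*Step 2: Only one conveyor matters.* Given a small $\sigma_L$, choose $n$ with $h_n\le\sigma_L<\Lambda h_n$. Write $h=h_n$, $A=A(h)$ and $y=\mu/h$. Let $\mathcal T$ be the open set of states defined by

$$
\operatorname{dist}(y,\Gamma_n)<w,\qquad\sigma_j<(1+\zeta/4)\sigma_L\ \text{ for all }j,\qquad|m|<1 .
$$

The estimates below hold on the closure of $\mathcal T$. There $D=\Phi/h$ has diagonal entries in $[1,1+\zeta]$.

Let $v=(h/A)\dot\mu$. The contribution of the $n$th summand of (4.12) to $v$ is exactly $\nabla G_{m,D}(y)$.

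If $x$ lies in shell $l\ne n$, then (4.13) gives

$$
A(h_l)\le A\cdot\Big(\frac{\max(h_l,h)}h\Big)^{k+1}\le A\cdot\Big(\frac{|x-\mu|}{R'h}\Big)^{k+1}.
$$

So the sum of all the other conveyors is bounded at every $x$ by a constant times the last expression. By the first form of (3.3), they contribute at most $C(R')^{-k-1}$ to $v$, where $C$ depends only on $M$. Fix $R$ so that this is at most $\zeta/4$.

Finally, $\operatorname{dist}(\mu+\Phi\xi,Z)\le h(R+b+2|\xi|)$. By (4.11) and the second form of (3.3), the contribution of $f$ to $v$ is at most

$$
C_R\,\frac{h^k\omega(h)}{A}=C_R\sqrt{\omega(h)} .
$$

For all small $\sigma_L$ we conclude that

$$
|v-\nabla G_{m,D}(y)|\le\zeta/2.\tag{4.14}
$$

*Step 3: The set $\mathcal T$ is invariant.* The gradient of $F$ is bounded, uniformly continuous and zero on $Z$. Both $\operatorname{dist}(\mu,Z)$ and $\Phi$ are $O(h)$. So the right side of (3.4) is at most $\zeta/8$ for small $\sigma_L$. At $\sigma_j=(1+\zeta/4)\sigma_L$ this gives

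$$
\dot\sigma_j\le\zeta/8-K\sigma_L\zeta/4<0 .
$$

At $\rho(y)=w^2$, (4.14) and Lemma 4.1 give $\dot\rho<0$. By (4.7), $\vartheta$ stays finite. A solution starting in $\mathcal T$ therefore has no first exit time.

*Step 4: The team circulates.* Use the time variable $At/h^2$, so that $y'=v$. Near $\mu$, only the $n$th summand of (4.12) depends on the discrete action. Hence (4.7) becomes

$$
\vartheta'=\tfrac12h^2\,[U^n_+(y)-U^n_-(y)].
$$

Lift $s(y)$ to a real function of time. By Lemma 4.1, the hypotheses of Lemma 4.2 hold with $\tau=h^2$. Thus $\mu$ goes around the loop infinitely often.

On every circuit $\mu$ passes within $o(1)$ of both $z_0$ and $z_1$, as $\sigma_L\to0$. Since $F$ is continuous and $F(\pm,z_i)=f(z_i)$, this proves (4.8).

For fixed $\sigma_L$, changing $F$ by at most $\epsilon$ changes the drifts by $O(\epsilon)$. This follows from (4.7) and the first forms of (3.3) and (3.4). The estimate (4.14), the bound on $\dot\sigma_j$ and assertion 3 of Lemma 4.1 all have positive margins over what was used. The last assertion of the theorem follows. ■

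*Corollary 4.1:* Let $M\ge2$ and $0<\delta<1/2$. For every small $\sigma_L$ there is a $C^\infty$ common payoff satisfying A1)–A5) of [1] for which (4.8) holds on an open set of initial states, for every $K\ge1/\sigma_L$. Its support and its derivatives of order at most $M-1$ are bounded independently of $\sigma_L$.

Fix such a state, $K$ and an integer $J$. With probability tending to one as $\lambda\to0$, the value of $H$ along the algorithm (2.1) falls from above $1-\delta$ to below $\delta$ at least $J$ times.

*Proof:* Mollify $F$. Add a small radial bump that is positive exactly on a large open ball containing the support, and whose only critical point in that ball is the center. On a smaller concentric ball that still contains the support, make a small perturbation so that all critical points there are nondegenerate. The result has finitely many critical points of positive value, and can be made arbitrarily close to $F$ in $C^{M-1}$. Use Bernoulli reinforcements and apply Theorems 4.1 and 3.1. ■

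These solutions have no limit. Thus [1, Theorem 4.1], read as a statement about the small-step limit, is false for the algorithm stated there.

## V. Application to Finite Difference Search

The construction also applies to a classical method with no discrete variables. The Kiefer–Wolfowitz method [14], with coordinate differences of fixed width $c$, has the limiting ODE

$$
\dot x_j=\frac{F(x+ce_j)-F(x-ce_j)}{2c},\qquad1\le j\le M.\tag{5.15}
$$

Here each coordinate smooths $F$ along a different segment.

*Theorem 5.1:* Consider compactly supported functions $F:\mathbb R^M\to[0,1]$.

1. If $F\in C^M$, the largest decrease of $F$ along a solution of (5.15) tends to zero with $c$.
2. For $M\ge2$ and $0<\delta<1/2$, there is $F\in C^{M-1}$ such that, for every small $c$, an open set of initial points has $\liminf F(x(t))<\delta$ and $\limsup F(x(t))>1-\delta$.

*Proof:* Part 1 is the usual consequence of Sard's theorem (cf. [4], [5]). It follows from the proof of Theorem 3.2 with $V=0$. For part 2 we need a conveyor for (5.15) with $c=1$.

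Let $\mathcal E=\{\pm e_1,\dots,\pm e_M\}$. Choose a generic orthonormal basis $u_1,\dots,u_M$, so that each map $d\mapsto d\cdot u_i$ is injective on $\mathcal E-\mathcal E$. Let $\Gamma$ be a simple cycle in a grid with these directions and spacing $10$.

For each $y\in\Gamma$ there is at most one nonzero $d\in\mathcal E-\mathcal E$ with $y+d\in\Gamma$. Indeed, $|d|\le2$ and $d$ is parallel to no $u_i$. So the two points lie on perpendicular edges meeting at a corner $o$. If the edge containing $y$ has direction $u_i$, then $y=o-(d\cdot u_i)u_i\ne o$. Thus $y$ determines $o$, $i$ and $d$.

Let $\mathcal N$ be a thin closed neighborhood of $\Gamma$, and put

$$
S_j^\pm=\{y\in\mathcal N:\ y\pm e_j-e\in\mathcal N\text{ for some }e\in\mathcal E,\ e\ne\pm e_j\},
$$

with the same sign throughout. For $\mathcal N=\Gamma$ the sets $S_j^+$ and $S_j^-$ are disjoint, by the uniqueness just proved: the equation $e_j-e=-e_j-e'$ forces $e=e_j$. By compactness they remain a positive distance apart for a thin enough $\mathcal N$. These choices are uniform in $\Gamma$, since only finitely many local shapes occur. Choose smooth functions $\beta_j$, with uniformly bounded derivatives, equal to 0 on $S_j^+$ and to 1 on $S_j^-$.

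Round the corners of $\Gamma$ inside $\mathcal N$. Let $s$ and $\rho$ be the arclength coordinate and squared distance for the rounded curve. Take a smooth vector field $X$, supported in $\mathcal N$, that equals $\nabla s-\nabla\rho$ on a thinner tube $\rho\le w^2$. Since $\nabla s\perp\nabla\rho$, every field close enough to $X$ points into this tube at its boundary and increases $s$ at a rate bounded away from zero. Define

$$
U(y)=2\sum_j\big[(\beta_jX_j)(y-e_j)-((1-\beta_j)X_j)(y+e_j)\big].
$$

For $y\in\mathcal N$, the choice of the $\beta_j$ removes all cross terms, leaving

$$
U(y+e_j)=2(\beta_jX_j)(y),\qquad U(y-e_j)=-2((1-\beta_j)X_j)(y).
$$

So the field (5.15) of $U$ with $c=1$ equals $X$ on $\mathcal N$. It stays close to $X$ for $1\le c\le\Lambda$, if $\Lambda>1$ is close enough to one. The function $U$ is supported within distance 2 of $\Gamma$, and its derivatives are bounded uniformly in $\Gamma$.

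Now form (4.12) with these conveyors and this $\Lambda$, using Lemma 4.3 in the rotated grid with $L=10$. For $h_n\le c<\Lambda h_n$ and large $R$, the points sampled from the $n$th tube meet no other shell. By (4.11), the contribution of $f$ to (5.15) is $o(A(h_n)/h_n)$. Solutions starting in the tube therefore circulate forever, passing near $z_0$ and $z_1$. ■

## VI. Discussion

Let $k\ge1$. By Theorems 3.2 and 4.1, the loss of the hybrid algorithm tends to zero with $\sigma_L$ for every compactly supported $C^k$ payoff if and only if $k\ge M$. One binary variable suffices to produce the failure below this threshold, and no number of discrete variables raises it.

The cycling can be prevented by updating the FALA's with $r$ in place of $r'$. The Lyapunov computation of [1] then shows that

$$
E\,H(P,\mu+\Phi\xi)-\frac K2\sum_j(\sigma_j-\sigma_L)_+^2
$$

is nondecreasing. If $\sigma_j(0)=\sigma_L$, then (3.4) gives $\sigma_j-\sigma_L\le\|\nabla F\|/K$. The expected reinforcement can then fall by at most $M\|\nabla F\|^2/(2K)$, for every $C^1$ payoff. Together with Theorem 5.1, this gives a precise advantage of shared Gaussian exploration over coordinate differences.

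The results have some limits. The cycling solutions start in a tube whose width is of order $\sigma_L$, and we make no claim about typical initial states. Our statements about the stochastic algorithm concern bounded intervals of ODE time as $\lambda\to0$. We obtain A4) when the payoff may depend on $\sigma_L$, but do not claim it for the single payoff of Theorem 4.1. We also do not know the best exponent in Theorem 3.2 when $k>M$.
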